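\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}

\title{A Short Proof of the Identifiability of Average Causal Effects\\ in Confounded Additive Noise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive noise models (ANMs) make it possible to predict many experiments from a few, despite hidden confounding. Elahi, Ghasemi and Kocaoglu proved that, under jointly Gaussian noise, all average causal effects (ACEs) are determined by observational data, the intervention on all treatments, and the intervention on each treatment's parents. We prove this in a few lines: interventional means are the structural functions, and observational residuals are the noise, so the data determine the whole model. The proof needs no do-calculus, conditioning, densities or matrix inversion, and it holds for every integrable noise distribution. We also give short proofs of their necessary and sufficient condition, making an implicit hypothesis explicit, and of the guarantee for their randomized algorithm. Finally, we replace that algorithm by a majority vote, which needs no independence tests and saves a logarithmic factor in the number of interventions.
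\end{abstract}

\section{Introduction}

A basic task of causal inference is to predict the result of an experiment that has not been run \citep{pearl}. With $n$ treatments there are $2^n$ sets on which one might intervene, and hidden confounders generally prevent us from learning their effects by observation alone. Assumptions on the form of the structural equations can make a small number of experiments enough. In a confounded ANM, each variable is a function of its parents plus a noise term, and the noise terms may be dependent.

\citet{elahi} showed that, when the noise is jointly Gaussian, observational data and at most $n+1$ intervention targets identify every ACE. They then characterized the sufficient collections of targets and constructed small ones at random. In this work we give simpler, self-contained proofs of all three of their theorems. Our contributions are the following.

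\begin{itemize}
\item We prove their main identification theorem from two one-line identities (Theorem~\ref{t1}). The proof shows that Gaussianity is unnecessary and that entire interventional distributions are identified.
\item We prove their necessary and sufficient condition, and determine what must be added to it when observational data are absent (Theorem~\ref{t2}).
\item We analyze their randomized algorithm through a single event (Theorem~\ref{t3}). We then give a simpler algorithm that uses $O(\alpha d\log n)$ targets in place of $O(\alpha d\log^2 n)$, where $d$ bounds the number of parents of a treatment and the failure probability is at most $n^{1-\alpha}$ (Theorem~\ref{t4}).
\end{itemize}

\section{Related Work}

Confounded Gaussian ANMs were used by \citet{ss} to infer joint effects from single-variable interventions, and by \citet{jeunen} for the reverse problem. The latter authors remark that the Gaussian assumption should not be essential. \citet{elahi} allow an arbitrary acyclic graph among the treatments, and theirs are the only earlier proofs of the three theorems that we know. Our numbering and comparisons refer to the arXiv version of their paper. \citet{kekic} handle non-Gaussian noise under a different assumption, namely that the treatments contribute additively to the outcome.

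The two identities that we use are not new. Both appear in \citet{elahi}, and for two treatments in \citet{ss}, as steps toward the noise covariance matrix. Recovering noise from observed values is the abduction step of \citet[Chapter~7]{pearl}, studied for invertible mechanisms by \citet{nasr}. Our simplification is the observation that these two steps already finish the proof, so that the computation of individual effects can be dropped.

Random families of interventions that fix a variable's parents while leaving it free appear in \citet{acharya} and \citet{sawarni}, from whom we take the word \emph{cover}. The algorithm in Theorem~\ref{t3} originates with \citet{kocaoglu}. Condition (b) of Theorem~\ref{t2} is the covariance condition that \citet{hyttinen} use for linear models. The idea of changing a function at one point to prove necessity is taken from \citet{elahi}. Majority voting with a Chernoff bound is a standard amplification device.

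\section{Background}

Let $\bX=(X_1,\dots,X_n)$ be the treatments and write the outcome as $Y=X_{n+1}$. Let $G$ be a directed acyclic graph on these variables with $Pa(Y)=\bX$. A \emph{confounded ANM} with graph $G$ is a system
\begin{equation}\label{model}
X_i=f_i(\bX)+U_i,\qquad i=1,\dots,n+1,
\end{equation}
where each $f_i:\R^n\to\R$ is measurable and depends only on the coordinates in $Pa(X_i)$. The noise $\bU=(U_1,\dots,U_{n+1})$ has a finite mean and an otherwise arbitrary joint law. The model is \emph{Gaussian} if $\bU\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ may be singular.

A \emph{target} is a subset $\bS\subseteq\bX$. For $x\in\R^n$, the intervention $do(\bS=x)$ replaces the equation of each $X_j\in\bS$ by $X_j=x_j$. The other variables are \emph{free}. By acyclicity, the resulting system has exactly one solution for each value of $\bU$. Its graph $G_{\overline{\bS}}$ is $G$ with the edges into $\bS$ deleted. The ACEs are the quantities $\E[Y\mid do(\bW=x)]$ for $\bW\subseteq\bX$ and $x\in\R^n$.

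The \emph{data} for a target $\bS$ are the laws of $(\bX,Y)$ under $do(\bS=x)$ for all $x$. The empty target gives the observational distribution. As in \citet{elahi}, each target counts as one intervention, and the theorems concern exact distributions.

Replacing $f_i$ by $f_i+\E U_i$ and $U_i$ by $U_i-\E U_i$ changes no observed variable under any intervention. It also preserves the graph, Gaussianity and $\Sigma$. We therefore assume throughout, without loss of generality, that
\begin{equation}\label{center}
\E\,\bU=0.
\end{equation}

\section{Identifying Causal Effects in Additive Noise Models}

We ask which collections $\cI$ of targets determine all the ACEs.

\begin{definition}
A quantity is \textbf{identifiable} from $\cI$, within a class of models with graph $G$, if any two models of the class that have the same data for every target in $\cI$ agree on it. For an expectation, this includes agreeing on whether it exists.
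\end{definition}

\begin{definition}
A target $\bS$ \textbf{covers} $X_i$ if $Pa(X_i)\subseteq\bS$ and $X_i\notin\bS$. A collection covers $X_i$ if one of its members does.
\end{definition}

Thus $Pa(X_i)$ covers $X_i$, and the only target that covers $Y$ is $\bX$.

\subsection{Interventions That Determine the Model}

The main result is the following.

\begin{theorem}[Identifiability]\label{t1}
Suppose that $\cI$ contains $\emptyset$ and covers each of $X_1,\dots,X_n,Y$. Then every interventional distribution, and hence every ACE, is identifiable from $\cI$ among all confounded ANMs with graph $G$.
\end{theorem}

Theorem~1 of \citet{elahi} is the case of Gaussian noise and $\cI\supseteq\{\emptyset,\bX,Pa(X_1),\dots,Pa(X_n)\}$. The proof, written out in Appendix~\ref{a1}, consists of the identities
\[
f_i(x)=\E[X_i\mid do(\bS_i=x)]\qquad\text{and}\qquad U_i=X_i-f_i(\bX),
\]
where $\bS_i$ covers $X_i$. The first gives the functions. The second, applied to observational data, gives the joint law of the noise.

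The original proof keeps only the covariances of these residuals and then computes each ACE. It conditions on the free treatments, uses two rules of do-calculus to turn this into conditioning on noise terms, applies the Gaussian regression formula, derives the interventional density of the free treatments, and integrates against it. None of these steps is needed here. They also require an invertible covariance matrix for the noise of the free treatments, whereas our proof does not.

For example, take $f_1=f_2=0$, $f_3=x_1+x_2$ and $f_4=x_1x_2x_3$, with all four noise terms equal to one uniform sign $Z$. This noise has no density and its covariance is singular. The targets $\emptyset$, $\{X_1,X_2\}$ and $\bX$ reveal the four functions. The observed treatments are $\pm(1,1,3)$, so their residuals are $\pm(1,1,1)$. Solving the equations again with $X_1=w$ predicts the untried experiment: $\E[Y\mid do(X_1=w)]=\E[wZ(w+2Z)]=2w$.

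For Gaussian noise the same reasoning gives an exact criterion.

\begin{theorem}[Necessary and sufficient conditions]\label{t2}
Among Gaussian confounded ANMs with graph $G$, all ACEs are identifiable from $\cI$ if and only if
\begin{itemize}
\item[(a)] $\bX\in\cI$ and $\cI$ covers every treatment, and
\item[(b)] for every two distinct treatments, some target in $\cI$ contains neither.
\end{itemize}
In particular, when observational data are available, (a) alone is necessary and sufficient.
\end{theorem}

The last sentence is Theorem~2 of \citet{elahi}. Their statement does not list the observational distribution, but their proof uses it, and it cannot simply be omitted. For two treatments, $\{\bX,\{X_1\},\{X_2\}\}$ satisfies (a) and violates (b).

As in their proof, the necessity of (a) uses a function changed at a single point. We do not claim necessity for continuous functions. The distinction matters for results that recover functions from conditional expectations, which determine them only almost everywhere, such as Corollary~1 of \citet{elahi} and the theorem of \citet{ss}.

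\subsection{Randomized Algorithms for an Unknown Graph}

Now suppose that the graph on the $n\ge2$ treatments is unknown and that each treatment has at most $d$ parents. Any bound on the maximum degree will serve as $d$. The edges into $Y$ need no search, since the target $\bX$ reveals $f_{n+1}$. Fix $\alpha>1$.

Algorithm~2 of \citet{elahi} assumes $d\ge2$ and \emph{exact dependence tests}. This means that, when a target $\bW$ is randomized, a test declares $X_j\in\bW$ and $X_i\notin\bW$ dependent precisely when $G_{\overline{\bW}}$ has a directed path from $X_j$ to $X_i$. To state the algorithm, label the treatments by distinct binary strings of length $\lceil\log_2n\rceil$. Let $\mathcal T$ consist of the $2\lceil\log_2n\rceil$ sets obtained by prescribing one digit. Repeat the following $m=\lceil4\alpha d\ln n\rceil$ times, independently.

\begin{enumerate}
\item Put each treatment in $\bS$ independently with probability $1-1/d$.
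\item For each $\bT\in\mathcal T$, intervene on $\bS\cup\bT$. Record $X_j\to X_i$ for every dependent pair of treatments with $X_j\in\bT$ and $X_i\notin\bS\cup\bT$.
\item Add to the output the edges of the \emph{transitive reduction} of the recorded graph. These are the ordered pairs joined by a directed path, but by no directed path of length two or more.
\end{enumerate}

\begin{theorem}\label{t3}
With $d\ge2$ and exact dependence tests, this algorithm uses at most $2m\lceil\log_2n\rceil$ targets. With probability at least $1-n^{1-\alpha}$, it outputs the true graph on the treatments and its targets cover every treatment. In that event these targets, together with $\emptyset$ and $\bX$, identify every ACE and the law of the centered noise.
\end{theorem}

This gives Theorem~3 of \citet{elahi}, where the count is written as $8\alpha d\log^2n$. Their bound on the probability of a wrong graph is the weaker $n^{2-\alpha}$. The joint target $\bX$ is left implicit in their algorithm, and Theorem~\ref{t2} shows that it is required.

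Steps 2 and 3 can be avoided altogether. If treatments are left free somewhat less often, then \emph{most} targets that leave $X_i$ free cover it, and we need not find out which ones do.

\begin{theorem}[Majority vote]\label{t4}
Let $d\ge1$. Draw $m=\lceil25\alpha d\ln n\rceil$ independent targets $\bS_1,\dots,\bS_m$, leaving each treatment free independently with probability $1/(5d)$. With probability at least $1-n^{1-\alpha}$, the following holds for every treatment $X_i$: for a strict majority of the indices $t$ with $X_i\notin\bS_t$, the function
\[
x\longmapsto\E[X_i\mid do(\bS_t=x)]
\]
equals $f_i$. (An undefined mean is recorded as $0$.) In that event the majority functions, together with the data for $\emptyset$ and $\bX$, give the whole model and all its ACEs.
\end{theorem}

This procedure needs neither dependence tests nor a faithfulness assumption. It also gives the causal graph without superfluous edges: draw $X_j\to X_i$ exactly when $f_i$ depends on $x_j$.

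\section{Conclusion}

A confounded ANM consists of its functions and its noise law. Covering interventions reveal the former, and observation then reveals the latter. This proves the identification theorem of \citet{elahi} without Gaussianity, and it leads to a simpler algorithm when the graph is unknown. We have not studied the number of samples needed for estimation.

\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem~\ref{t1}}\label{a1}

For each $i\le n+1$, choose $\bS_i\in\cI$ covering $X_i$. Under $do(\bS_i=x)$, the variable $X_i$ keeps its equation and its parents are fixed, so $X_i=f_i(x)+U_i$. By \eqref{center},
\begin{equation}\label{mean}
f_i(x)=\E[X_i\mid do(\bS_i=x)]\qquad\text{for every }x\in\R^n.
\end{equation}
Hence two models with the same data have the same functions. Without intervention, \eqref{model} says that
\[
\bU=\bigl(X_i-f_i(\bX)\bigr)_{i\le n+1}.
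\]
The right side is the same function of $(\bX,Y)$ in both models, and $(\bX,Y)$ has the same law in both because $\emptyset\in\cI$. So the models also have the same noise law. They are therefore the same model, and agree under every intervention. \qed

\subsection{Proof of Theorem~\ref{t2}}

\subsubsection{Sufficiency}

By (a) and \eqref{mean}, the data determine every $f_i$. Under any intervention, $U_i=X_i-f_i(\bX)$ for each free $X_i$. So (a) gives the variances of $U_1,\dots,U_n$, and (b) gives their covariances. These determine the law of the centered Gaussian vector $(U_1,\dots,U_n)$, and hence the law of $\bX$ under every intervention. This determines $\E[Y\mid do(\bW=x)]=\E[f_{n+1}(\bX)\mid do(\bW=x)]$.

\subsubsection{Necessity}

Let $\cM$ be the model in which each $f_i$ is the sum of its parent coordinates and $\bU\sim\mathcal N(0,\Sigma)$, for any positive definite $\Sigma$. Under every intervention, a free variable $X_k$ is an affine function of $\bU$ with coefficient $1$ on $U_k$. It is thus a nondegenerate Gaussian, and $P[X_k=0]=0$.

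Suppose that (a) fails, so that some $X_j$ with $j\le n+1$ is not covered. Form $\cM'$ by adding to $f_j$ the indicator that all parents of $X_j$ equal $0$. Each target in $\cI$ either contains $X_j$ or leaves a parent of $X_j$ free. In the first case $f_j$ is not used. In the second, the indicator almost surely vanishes at the solution of $\cM$, which is then also the solution of $\cM'$. The two models therefore have the same data. But under $do(\bX\setminus\{X_j\}=0)$, the mean of $Y$ is $0$ in $\cM$ and $1$ in $\cM'$.

Suppose that (b) fails for $X_i$ and $X_j$. Add $x_ix_j$ to the outcome function of $\cM$. Form a second model from this one by increasing $\Sigma_{ij}=\Sigma_{ji}$ by an $\varepsilon>0$ small enough to keep $\Sigma$ positive definite. The data for a target involve only the noise of the free variables, and $X_i,X_j$ are never both free. So the two models have the same data. Without intervention, $\bX=A(U_1,\dots,U_n)^{\top}$ in both, where $A$ has unit diagonal and is triangular in a topological order. The ACE for $\bW=\emptyset$ is $\E Y=\E[X_iX_j]$, and its two values differ by $\varepsilon(A_{ii}A_{jj}+A_{ij}A_{ji})=\varepsilon$. \qed

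\subsection{Proof of Theorem~\ref{t3}}

The count of targets is immediate. In each round, $\bS$ covers a given treatment with probability at least $\frac1d(1-\frac1d)^d\ge\frac1{4d}$. So every treatment is covered by some sampled $\bS$, except with probability at most $ne^{-m/(4d)}\le n^{1-\alpha}$. We show that this one event implies all the conclusions.

Fix a round, and consider graphs on the treatments only. Every recorded pair is joined by a directed path in $G_{\overline{\bS}}$. Every edge $X_j\to X_i$ of $G_{\overline{\bS}}$ is recorded, because some $\bT\in\mathcal T$ contains $X_j$ and not $X_i$. The recorded graph and $G_{\overline{\bS}}$ thus have the same reachability relation, and so the same transitive reduction. In particular, only true edges are output.

If $\bS$ covers $X_i$, the parents of $X_i$ have no incoming edges in $G_{\overline{\bS}}$. No directed path of length two or more then ends at $X_i$, so every edge into $X_i$ is output. Moreover, the target $\bS\cup\bT$ covers $X_i$ for any $\bT\in\mathcal T$ that omits $X_i$. Theorem~\ref{t1} and its proof now give the ACEs and the noise law. They apply equally if one stores the data for the sets $\bS$ themselves, as \citet{elahi} do. \qed

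\subsection{Proof of Theorem~\ref{t4}}

Fix a treatment $X_i$ and put $p=1/(5d)$. Let $\xi_t=0$ if $X_i\in\bS_t$, let $\xi_t=1$ if $\bS_t$ covers $X_i$, and let $\xi_t=-1$ otherwise. Given that $X_i$ is free, the probability $q$ that some parent is also free is at most $dp=1/5$. Hence
\[
\E\,2^{-\xi_t}=1-p+p\Bigl(\frac{1-q}{2}+2q\Bigr)\le1-\frac p5=1-\frac1{25d}.
\]
By Markov's inequality and independence,
\[
P\Bigl[\sum_t\xi_t\le0\Bigr]\le\E\,2^{-\sum_t\xi_t}\le e^{-m/(25d)}\le n^{-\alpha}.
\]
A union bound shows that, with probability at least $1-n^{1-\alpha}$, every treatment is covered by a strict majority of the sampled targets that leave it free. By \eqref{mean}, each target covering $X_i$ yields $f_i$. The target $\bX$ yields $f_{n+1}$, and the observational residuals give the noise law as in Appendix~\ref{a1}. \qed

\end{document}
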